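# The Minimax Exponent for Smooth Optimal Transport Maps on a Cube without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical minimax rate for estimating a smooth optimal transport map assumes a strongly convex Brenier potential. We determine what happens when this assumption alone is removed. Let the source density be bounded above and below on a cube in $\mathbb R^d$, and let the potential be convex with bounded $C^\alpha$ norm, $\alpha\ge2$. We prove that the minimax squared $L^2$ risk from $n$ samples is $n^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{1,\ \frac{2\alpha-2}{2\alpha-4+d},\ \frac{\alpha}{d}\Big\}.$$

Strong convexity therefore changes the exponent exactly when $2<\alpha<d/2$. The lower bound holds even for a known source whose density tends uniformly to a constant as $n$ grows. A sieved semi-dual estimator attains the exponent in all cases. For $2<\alpha<d/2$, we also find the smallest power of the inverse strong convexity constant that can multiply the classical rate in a uniform risk bound.

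## 1 Introduction

By Brenier's theorem [4], the quadratic optimal transport (OT) map from an absolutely continuous source $\mu$ to a target $\nu$ is the gradient of a convex potential $\varphi_0$. Hütter and Rigollet [9] found how well this map can be estimated from $n$ samples of each measure. Suppose that the source density is bounded above and below, and that $\varphi_0\in C^\alpha$ is strongly convex. Then the minimax squared $L^2$ risk is $n^{-\gamma_0}$ up to logarithms, where

$$\gamma_0:=\min\Big\{1,\frac{2\alpha-2}{2\alpha-4+d}\Big\}.$$

Strong convexity rules out targets that are very thin in some direction, and later work has sought to remove it. Ding, Li and Xue [7] introduced a sieved convex conjugate for this purpose. Li, Ding, Xue and Li [12] proved a stability bound and an oracle inequality for the resulting estimator. They obtained the rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms, for sub-Weibull sources.

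These results leave open whether the slower rates come from the analysis or from the problem. We answer this question for the source densities considered in [9].

**Contributions.** Throughout, the source density is bounded above and below on a cube, and $\alpha\ge2$.

1. *Strong convexity is needed when $2<\alpha<d/2$.* Without it, no estimator has an exponent better than $\alpha/d$, which is smaller than $\gamma_0$ (Theorem 3.2). This is our main result. The source may be known and arbitrarily close to uniform, so the loss cannot be attributed to tails, bottlenecks or a poor Poincaré constant.
2. *It does not affect the exponent otherwise.* The sieved estimator attains the exponent $\gamma:=\min\{\gamma_0,\alpha/d\}$ (Proposition 3.1). Hence $\gamma$ is the minimax exponent for all $d$ and $\alpha$ (Theorem 3.3).
3. *The cost of poor conditioning.* For $2<\alpha<d/2$ and $\lambda$-strongly convex potentials, the minimax risk is at most a constant times $\lambda^{-(d-2\alpha)/(2\alpha-4+d)}n^{-\gamma_0}$. No smaller power of $1/\lambda$ works uniformly in $n$ and $\lambda$ (Theorem 3.4).

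**Related work.** The optimal rates in [2, 9, 13] assume strong convexity. Entropy bounds that avoid it appear in [7, 8, 12]. For $\alpha<d/2$, the upper bound $n^{-\alpha/d}$ follows from such arguments, and we claim no novelty for it. The lower bound of [9] applies to our larger class, but it gives only $n^{-\gamma_0}$. The recent papers [1, 6] treat maps with little regularity. Letrouit and Manole [11] prove Lipschitz stability of potentials for compactly supported log-concave sources; our hard sources oscillate and fall outside that theory.

Our upper bounds start from the pointwise inequality behind Proposition 3.3 of [12]. The lower bound uses priors with matching moments, a method due to [10] and applied to Wasserstein distances in [14]. It also uses multiscale expansions from homogenization [3], and a Hessian with widely separated eigenvalues, as in the Knothe limit of [5]. To our knowledge, the combination of a hidden resonance with a transfer across these eigenvalues is new.

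**Notation.** Let $Q=[0,\pi]^d$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities and unmarked integrals on $Q$ and on tori refer to the uniform probability measure. We write $\mu f=\int f\,d\mu$, $\mathrm i=\sqrt{-1}$, and $e_1,\dots,e_d$ for the coordinate vectors. The $C^\alpha$ norm is the usual Hölder norm, with top derivatives of order $\lceil\alpha\rceil-1$, and $C^0$ carries the supremum norm. Constants hidden in $\lesssim$ and $\asymp$ never depend on $n$ or $\lambda$.

## 2 Preliminaries

Fix $\alpha\ge2$, $B>0$ and $\Lambda>1$. Let $\mathbb B$ be the closed ball of radius $\tilde R=\pi\sqrt d+1$ about the origin. It contains the unit neighborhood of $Q$.

**Assumption 2.1 (Source).** The measure $\mu$ belongs to the class $\mathcal M$ of probability measures on $Q$ with density $\Lambda^{-1}\le p\le\Lambda$.

**Assumption 2.2 (Potential).** The target is $\nu=(\nabla\varphi_0)_\#\mu$, where $\varphi_0$ belongs to

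$$\mathcal F:=\{\varphi:\mathbb B\to\mathbb R\ \text{convex},\ \|\varphi\|_{C^\alpha}\le B\}.$$

We write $\mathcal F_\lambda$ for the $\lambda$-strongly convex members of $\mathcal F$.

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n$ and $\nu_n$. The minimax risk over $\mathcal F'\subset\mathcal F$ is

$$\mathfrak R_n(\mathcal F'):=\inf_{\hat T}\ \sup_{\mu\in\mathcal M,\ \varphi_0\in\mathcal F'}\mathbb E\|\hat T-\nabla\varphi_0\|_{L^2(\mu)}^2 .$$

Given a candidate class $\mathcal G$, the sieved estimator of [7, 12] is a measurable choice of

$$\tilde\varphi\in\arg\min_{\varphi\in\mathcal G}\ \mu_n\varphi+\nu_n\varphi^*_{\tilde R},\qquad \varphi^*_{\tilde R}(y):=\max_{x\in\mathbb B}\{x\cdot y-\varphi(x)\}.\tag{1}$$

The two competing exponents are related by

$$\frac{2\alpha-2}{2\alpha-4+d}-\frac\alpha d=\kappa\,\frac{\alpha-2}{d},\qquad \kappa:=\frac{d-2\alpha}{2\alpha-4+d}.\tag{2}$$

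Thus $\gamma<\gamma_0$ if and only if $2<\alpha<d/2$.

## 3 Main Results

### 3.1 An Oracle Inequality

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, let $\mathcal G$ be a class of functions, not necessarily convex, with $\|\varphi\|_{C^\alpha(\mathbb B)}\le B$. For $n\ge2$, any estimator (1) satisfies*

$$\mathbb E\|\nabla\tilde\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}\lesssim n^{-\gamma}\log^2n+\inf_{\varphi\in\mathcal G}\|\varphi-\varphi_0\|_{L^\infty(\mathbb B)}.$$

### 3.2 A Lower Bound for Nearly Uniform Sources

**Theorem 3.2.** *Let $2<\alpha<d/2$, $0\le\beta<1$ and $\delta>0$. There are smooth probability densities $p_n$ on $Q$, with $\|p_n-1\|_{C^\beta}\to0$, for which the following holds for all large $n$. Let $\mu$ have density $p_n$. For every estimator $\hat T$, which may depend on $\mu$, there is a potential $\varphi_0\in\mathcal F$ such that*

$$\mathbb P\Big(\|\hat T-\nabla\varphi_0\|^2_{L^1(\mu)}\ge n^{-(1+\beta)\alpha/d-\delta}\Big)\ge\frac13 .$$

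*Moreover, $\varphi_0$ can be taken in $\mathcal F_\lambda$ with $\lambda=n^{-(\alpha-2)/d-\delta}$.*

The case $\beta=0$ matches Proposition 3.1. The case $\beta>0$ shows that Hölder regularity of the source need not restore the classical rate. Indeed, if $\beta<1-2/\alpha$, then $(1+\beta)\alpha/d<\gamma_0$ for all large $d$.

Here is an informal outline of the proof, ignoring arbitrarily small powers of $n$. We perturb a quadratic potential whose eigenvalues decrease geometrically from $1$ to $N^{2-\alpha}$, where $N\approx n^{1/d}$.

*A hidden resonance.* Along the flattest direction, the rescaled target oscillates at frequency $N$ and the source at frequency $mN$. In each small cell, the phase of the target is $\theta$ plus a random multiple of $2\pi/m$. Fewer than $m$ samples in a cell carry no information about $\theta$. The Monge–Ampère equation, however, generates an $m$-th harmonic, which does not depend on the random multiple. This harmonic resonates with the source and produces a coherent displacement of size $1/N$ that depends on $\theta$.

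*A transfer across eigenvalues.* In the flattest direction, that displacement changes the map by only $N^{1-\alpha}$. Slower oscillations of the source pass its energy from each eigendirection to the next. In the direction with eigenvalue $1$, the same energy changes the map by $N^{-\alpha/2}$.

### 3.3 The Minimax Exponent

**Theorem 3.3.** *For all $d\ge1$, $\alpha\ge2$ and $\delta>0$, and all large $n$,*

$$n^{-\gamma-\delta}\lesssim\mathfrak R_n(\mathcal F)\lesssim n^{-\gamma}\log^2n .$$

*Both bounds remain true if $\mu$ is revealed to the estimator.*

### 3.4 Dependence on the Strong Convexity Constant

**Theorem 3.4.** *Let $2<\alpha<d/2$, and let $\kappa$ be as in (2). Uniformly over $n\ge2$ and $0<\lambda\le1$,*

$$\mathfrak R_n(\mathcal F_\lambda)\lesssim\lambda^{-\kappa}n^{-\gamma_0}.$$

*This uniform bound fails if $\kappa$ is replaced by any smaller number, even when a power of $\log n$ is allowed.*

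## 4 Discussion

In the range $2<\alpha<d/2$, the exponent $\alpha/d$ given by entropy bounds cannot be improved by any estimator under Assumptions 2.1 and 2.2. Our results identify exponents, and the lower bound loses a factor $n^{o(1)}$. We do not determine the exact exponent for $C^\beta$ source densities with $\beta>0$. Theorem 3.4 gives the best uniform power of $\lambda$, but we do not claim that its bound is attained for every pair $(n,\lambda)$. Computation is not addressed.

## A Proof of Proposition 3.1

Write $Y_j=\nabla\varphi_0(X_j')$, where the $X'_j$ form an unobserved sample from $\mu$. Let $\mu_n'$ be their empirical measure.

**Step 1. A basic inequality.** We use the test point argument of [12]. Let $\|\varphi\|_{C^\alpha}\le B$, $u=\varphi-\varphi_0$, $x\in Q$ and $y=\nabla\varphi_0(x)$. For a small constant $c_0>0$, the point $x-2c_0\nabla u(x)$ lies in $\mathbb B$. Inserting it in the sieved conjugate and using the Lipschitz bound on $\nabla\varphi$ gives

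$$\varphi(x)+\varphi^*_{\tilde R}(y)-x\cdot y\ge c_0|\nabla u(x)|^2.\tag{3}$$

By convexity, the left side vanishes when $\varphi=\varphi_0$.

Now take $u=\tilde\varphi-\varphi_0$, and let $\mathcal E_{app}$ be the infimum in the proposition. The objective in (1) is $2$-Lipschitz in the supremum norm, so averaging (3) over the $X_j'$ yields

$$c_0\,\mu_n'|\nabla u|^2\le(\mu_n'-\mu_n)u+2\mathcal E_{app}.\tag{4}$$

**Step 2. Comparing empirical and population norms.** We claim that, with probability at least $1-1/n$, every $u$ with $\|u\|_{C^\alpha}\le2B$ satisfies

$$\|\nabla u\|^2_{L^2(Q)}\lesssim\mu_n'|\nabla u|^2+(\log n/n)^{(2\alpha-2)/d}.\tag{5}$$

We may assume that $n$ is large. Divide $Q$ into equal cubes of side $h_0\asymp(\log n/n)^{1/d}$, and divide each cube into $L^d$ equal subcubes. Choose the constant $L$ large. By Markov's inequality for polynomials, every polynomial of degree at most $\lceil\alpha\rceil$ on a cube then has modulus at least half its maximum throughout some subcube.

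Take the constant in $h_0$ large. By Chernoff's bound, with probability at least $1-1/n$ every subcube has $\mu_n'$-mass at least half its $\mu$-mass. On this event, $\int P^2\lesssim\mu_n'P^2$ for every piecewise polynomial $P$ of that degree. Each $\partial_iu$ is uniformly within $O(h_0^{\alpha-1})$ of such a $P$, which proves (5).

**Step 3. Bounding the empirical process.** Let $\mathcal H_j$ consist of the piecewise polynomials of degree at most $\lceil\alpha\rceil+d$ on the level-$j$ dyadic cubes of $Q$. Let $P_j$ be the orthogonal projection onto $\mathcal H_j$ in $L^2(Q)$, and $P_{-1}$ the projection onto constants. Poincaré's inequality and Taylor's theorem give

$$\|(P_j-P_{j-1})u\|_2\lesssim\min\{2^{-j}\|\nabla u\|_2,\ 2^{-j\alpha}\},\qquad\|u-P_ju\|_\infty\lesssim2^{-j\alpha}.$$

Expanding in an orthonormal basis of $\mathcal H_j$ shows that

$$\Delta_j:=\sup_{v\in\mathcal H_j,\ \|v\|_2\le1}(\mu_n'-\mu_n)v\quad\text{satisfies}\quad\mathbb E\Delta_j^2\lesssim2^{jd}/n.\tag{6}$$

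Choose $j_0\le j_1$ with $2^{j_0}\asymp n^{1/(2\alpha-4+d)}$ and $2^{j_1}\asymp n^{1/d}$. Then

$$(\mu_n'-\mu_n)u\lesssim\|\nabla u\|_2\sum_{j=0}^{j_0}2^{-j}\Delta_j+\sum_{j_0<j\le j_1}2^{-j\alpha}\Delta_j+n^{-\alpha/d}.$$

Insert this in (4) and (5), and absorb the factor $\|\nabla u\|_2$ by Young's inequality. By (6),

$$\mathbb E\Big(\sum_{j=0}^{j_0}2^{-j}\Delta_j\Big)^2\lesssim n^{-\gamma_0}\log^2n,\qquad\mathbb E\sum_{j_0<j\le j_1}2^{-j\alpha}\Delta_j\lesssim(n^{-\gamma_0}+n^{-\alpha/d})\log n .$$

The last term of (5) is at most $n^{-\gamma}\log n$, since $2\alpha-2\ge\alpha$. The loss is bounded on the exceptional event, which therefore contributes $O(1/n)$. ∎

## B Proof of Theorem 3.2

The proof uses Lemmas D.1–D.3, which rely only on the definitions in Steps 1–3. Constants may depend on the integer $m$ chosen below.

**Step 1. Choice of scales.** Fix a large integer $m$ and set

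$$\tau=n^{-1/m^2},\quad K=2m^2,\quad M=n^{\frac{m+1}{(m-1)d}},\quad N=\frac M\tau,\quad r=\Big\lceil N^{\frac{\alpha-2}{2d-2}}\Big\rceil,$$

$$H=\operatorname{diag}(1,r^{-2},\dots,r^{-2(d-1)}),\qquad\varepsilon=\frac{1}{Nr^{d-1}}.$$

Then $\tau^K=n^{-2}$ and $\varepsilon\asymp N^{-\alpha/2}$. Since $0<\frac{\alpha-2}{2d-2}<\frac14$, taking first $m$ and then $n$ large ensures that

$$1/r\le\tau,\qquad r\le\min\{\tau M,\sqrt N\},\qquad\varepsilon^{1-\beta}=o(\tau^{m+d}).\tag{7}$$

**Step 2. An algebra of oscillating functions.** Represent points of $\mathbb T^d$ in $[-\pi,\pi]^d$. Let $S=\{x:1\le|x_i|\le2\text{ for all }i\}$ and $Z=[1,2]^d$. Fix the following objects independently of $n$:

- a smooth odd function $\sigma$ on $\mathbb T$ that equals $1$ near $[1,2]$;
- a nonzero smooth function $\chi\ge0$ on $\mathbb T^d$, supported in $S$ and even in each variable;
- a nonzero smooth function $\eta\ge0$ on $\mathbb T^d$, supported in $Z$;
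- an invertible matrix $\Gamma$ whose last column $\omega$ satisfies $|j\cdot\omega|\gtrsim|j|^{-d}$ for all $j\in\mathbb Z^d\setminus\{0\}$. Almost every $\omega$ has this property.

A *profile* is a smooth complex function $F(x,\zeta,s)$ on $\mathbb T^d\times\mathbb T^d\times\mathbb T$ such that

- **(P1)** $F$ does not depend on $(\zeta,s)$ when $x\notin S$;
- **(P2)** $F$ is $2\pi/m$-periodic in $s$ when $\zeta\notin Z$.

Profiles form an algebra, which is preserved by the commuting derivations

$$D_i:=\frac{r^{i-d}}N\Big[\partial_{x_i}+\sigma(x_i)\big(M\,\Gamma e_i\cdot\nabla_\zeta+N\mathbf 1_{i=d}\,\partial_s\big)\Big],\qquad1\le i\le d .$$

We write $DU$, $D\cdot F$ and $(DF)_{ij}=D_jF_i$ for the associated gradient, divergence and Jacobian.

Call a scalar profile *even* if it is even in each $x_i$. Call a vector profile *symmetric* if its $i$-th component is odd in $x_i$ and even in every other $x_j$. The gradient of an even profile is symmetric, and the divergence of a symmetric profile is even.

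Decompose $F=F^{(0)}+F^{(1)}+F^{(2)}$, where $F^{(0)}$ is the average over $(\zeta,s)$ and $F^{(0)}+F^{(1)}$ is the average over $s$. We call these the parts of *type* $0$, $1$ and $2$. Each is a profile, each $D_i$ preserves type, and parts of types $1$ and $2$ vanish for $x\notin S$.

Sizes are measured by the submultiplicative norms

$$\|F\|_{(A)}:=\sum_{k,j\in\mathbb Z^d,\ l\in\mathbb Z}|\widehat F(k,j,l)|\,(1+|k|/r+|j|+|l|)^A,\qquad A\in\mathbb N .$$

For a family indexed by $n$, we write $F=\mathcal O(a_n)$ if $\|F\|_{(A)}\le C_Aa_n$ for every $A$. A linear operator is $\mathcal O(a_n)$ if it maps $\mathcal O(1)$ families to $\mathcal O(a_n)$ families. By (7),

$$D=e_d\,\sigma(x_d)\,\partial_s+\mathcal O(\tau).\tag{8}$$

On profiles that do not depend on $s$, we have the finer relation

$$\tau^{-1}D=e_d\,\sigma(x_d)\,\omega\cdot\nabla_\zeta+\mathcal O(\tau).\tag{9}$$

Let $\Pi$ be the Fourier multiplier in $x$ with symbol $\tilde k\tilde k^\top/|\tilde k|^2$, where $\tilde k=H^{-1/2}k$. Its symbol at $k=0$ is zero. Lemma D.1 constructs a linear map $\mathcal U$ such that $\mathcal P:=D\,\mathcal U$ is an approximate projection onto gradients. On profiles of type $0$, it satisfies $\mathcal P=\Pi$.

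**Step 3. A formal solution of the Monge–Ampère equation.** Define

$$b=\sum_{i=1}^{d-1}\cos(rx_i)\cos x_{i+1},\qquad V_i=\sin x_i\prod_{j<i}\sin x_j\,\sin(rx_j),\qquad w=\chi V_d .$$

All of these are $\mathcal O(1)$. With four formal parameters $z,\bar z,a,t$, put

$$\mathsf p=1+tb+aD_d(w\sin ms),\qquad G=\chi(x)\sigma(x_d)\eta(\zeta)\big(ze^{\mathrm is}+\bar ze^{-\mathrm is}\big)e_d,\qquad\mathsf q=\mathsf p-D\cdot G .$$

The coefficients of $\mathsf p$ and $\mathsf q$ are even profiles, and those of $G$ are symmetric.

Let $E$ be a power series in the parameters, with vector profile coefficients and no constant term. Define

$$\Phi(E):=\int_0^1\Big(\sum_{k\ge0}\frac{\vartheta^k}{k!}D^k\mathsf q[E,\dots,E]\Big)\operatorname{adj}(I+\vartheta DE)\,E\ d\vartheta,\tag{10}$$

where $\operatorname{adj}$ is the adjugate matrix. The terms of degree $k$ in $\Phi(E)-E$ involve only terms of $E$ of degree less than $k$. Hence the equations

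$$U=\mathcal U\big(G+E-\Phi(E)\big),\qquad E=DU\tag{11}$$

recursively determine unique power series $U$ and $E$ without constant terms.

By induction and Lemma D.1, every coefficient of $E$ is symmetric and $\mathcal O(1)$. Every coefficient of $U$ is even, and its parts of types $0,1,2$ are $\mathcal O(1/\varepsilon)$, $\mathcal O(1/\tau)$ and $\mathcal O(1)$, respectively. Lemma D.1(ii) gives, coefficient by coefficient,

$$D\cdot\Phi(E)=\mathsf p-\mathsf q+\mathcal O(\tau^K).\tag{12}$$

Let $U_*$ and $E_*=DU_*$ be the truncations at total degree $K$. We evaluate them at real $a,t$ and at $z=\rho e^{\mathrm i\theta}$, $\bar z=\rho e^{-\mathrm i\theta}$, where

$$0\le\rho\le\tau,\qquad|a|\le\tau N^{-\beta},\qquad|t|\le\tau r^{-\beta}.\tag{13}$$

The recursion is unchanged if we conjugate the coefficients and exchange $z$ with $\bar z$. Thus $U_*$ is real. Moreover,

$$E_*=\mathcal O(\tau),\qquad U_*^{(0)}=\mathcal O(\tau/\varepsilon),\qquad U_*^{(1)}=\mathcal O(1),\qquad U_*^{(2)}=\mathcal O(\tau).\tag{14}$$

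**Step 4. Constructing the hypotheses.** Partition $Q$ into the cells

$$C_\iota=\{x\in Q:\ M\Gamma x\in2\pi\iota+[0,2\pi)^d\},\qquad\iota\in\mathbb Z^d .$$

Each cell has volume $O(M^{-d})$. Given labels $J_\iota\in\{0,\dots,m-1\}$ for the nonempty cells, associate to a profile $F$ the function

$$F_J(x):=F\big(x,\ M\Gamma x,\ Nx_d+2\pi J_\iota/m\big),\qquad x\in C_\iota .$$

Near the interfaces between cells we have $M\Gamma x\notin Z$ modulo $2\pi$. By (P2), the labels have no effect there, so $F_J$ is smooth. Property (P1) and the choice of $\sigma$ give

$$(D_iF)_J=\varepsilon r^{i-1}\partial_iF_J\quad\text{on }Q.\tag{15}$$

Near $\partial Q$ we have $F_J=F^{(0)}$. If $F$ is even, $F_J$ therefore extends smoothly to a function on $\mathbb R^d$ that is even and $2\pi$-periodic in each variable.

Set

$$p=\mathsf p_J,\qquad q_{\theta,J}=\mathsf q_J,\qquad u=\varepsilon^2(U_*)_J,\qquad\varphi_{\theta,J}(x)=\tfrac12x^\top Hx+u(x).$$

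The bounds that follow are uniform in $\theta$, $J$ and the parameters in (13).

*The densities.* On $Q$,

$$p=1+tb+\frac aN\,\partial_d\big(w\sin(mNx_d)\big),\qquad q_{\theta,J}=p-2\rho\sum_\iota\operatorname{Re}\big(e^{\mathrm i(\theta+2\pi J_\iota/m)}g_\iota\big),\tag{16}$$

where $g_\iota=N^{-1}\partial_d\big(\mathbf 1_{C_\iota}\,\chi\,\eta(M\Gamma x)\,e^{\mathrm iNx_d}\big)$. Each $g_\iota$ is supported in $C_\iota$ and has integral zero.

Both $p$ and $q_{\theta,J}$ have integral one and equal $1+O(\tau)$, so they are probability densities. The density $p$ does not depend on $(\theta,J)$, and (13) gives $\|p-1\|_{C^\beta}\lesssim\tau$. Let $\mu$ have density $p$.

*Smoothness and convexity.* Each derivative of $F_J$ costs a factor $O(r)$, $O(M)$ or $O(N)$ when $F$ has type $0$, $1$ or $2$. By (14), (7) and interpolation between integer orders,

$$\|u\|_{C^\alpha(\mathbb R^d)}\lesssim\tau\varepsilon r^\alpha+\varepsilon^2M^\alpha+\tau\varepsilon^2N^\alpha\lesssim\tau .$$

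By (15), $H^{-1/2}\nabla^2u\,H^{-1/2}=(DE_*)_J=O(\tau)$ on $Q$. Hence, by reflection,

$$\nabla^2\varphi_{\theta,J}\succeq\tfrac12H\succeq c\,N^{2-\alpha}I\quad\text{on }\mathbb R^d\tag{17}$$

for a constant $c>0$. In particular, there is a constant $B'>0$ such that $B'\varphi_{\theta,J}\in\mathcal F$.

*The target.* By (17), $\Psi:=H^{-1}\nabla\varphi_{\theta,J}$ is a diffeomorphism of $\mathbb R^d$. Its $i$-th component is strictly increasing in $x_i$, and by evenness of $u$ it equals $x_i$ when $x_i\in\{0,\pi\}$. Thus $\Psi(Q)=Q$.

In the coordinates $y=\varepsilon^{-1}H^{1/2}x$, the operator in (15) is $\partial_{y_i}$, and $\Psi$ becomes $y\mapsto y+f(y)$ with $f=(E_*)_J$. Write $q=q_{\theta,J}$. Piola's identity gives

$$\frac d{d\vartheta}\big[q(y+\vartheta f)\det(I+\vartheta\nabla f)\big]=\operatorname{div}_y\big[q(y+\vartheta f)\operatorname{adj}(I+\vartheta\nabla f)f\big].\tag{18}$$

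All $y$-derivatives of $q$ are bounded, while $f$ and its $y$-derivatives are $O(\tau)$. Replacing $q(y+\vartheta f)$ by its Taylor polynomial of degree $K$ therefore changes the right side of (18) by $O(\tau^K)$.

After this replacement and integration over $\vartheta\in[0,1]$, the flux is a polynomial in the parameters with $\mathcal O(1)$ profile coefficients. It agrees with (10) up to degree $K$. Equation (12) now yields

$$\sup_Q\big|q(\Psi)\det\nabla\Psi-p\big|\lesssim\tau^K=n^{-2}.$$

By a change of variables,

$$\operatorname{TV}(\Psi_\#\mu,\ q_{\theta,J})\lesssim n^{-2}.\tag{19}$$

**Step 5. Separating the hypotheses.** For vector fields on $\mathbb T^d$, write $\langle F,F'\rangle=\int F\cdot F'$, without complex conjugation. For symmetric fields this equals the average over $Q$. Put

$$W_1=\sin x_1\,e_1,\qquad W_{i+1}=\Pi(bW_i).$$

We first prove the following claim:

$$\text{the coefficient of }z^mat^{d-1}\text{ in }\langle E^{(0)},W_1\rangle\text{ has modulus }\gtrsim1.\tag{20}$$

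Set $\bar z=0$ formally and work modulo $a^2$. Since $E=0$ when $G=0$, we can write

$$E=\sum_{k\ge1}z^k(E_k+aE_k'),$$

where $E_k$ and $E_k'$ are power series in $t$. Estimates for such series are meant coefficient by coefficient.

In the data, each factor $z$ carries $e^{\mathrm is}$ and each factor $a$ carries $e^{\pm\mathrm ims}$. The operators $D$ and $\mathcal U$ preserve $s$-frequencies. Thus, in both $E$ and $G+E-\Phi(E)$, the coefficient of $z^k$ has $s$-frequency $k$, and that of $z^ka$ has $s$-frequencies $k\pm m$. In particular, the coefficients of

$$z^k\ (k\le m)\qquad\text{and}\qquad z^ka\ (k<m)\tag{21}$$

have type $2$.

Consider the reduced recursion obtained from $E=\mathcal P(G+E-\Phi(E))$ by replacing $\mathcal P$ with the identity, and $D$ with $e_d\sigma(x_d)\partial_s$ everywhere, including in $\mathsf q$. Its solution has the form $ve_d$, because $\operatorname{adj}(I+c\,e_de_d^\top)e_d=e_d$ for every scalar $c$. For $x\in Q$, evaluating the integral in (10) turns the reduced equation into

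$$(1+tb)v+aw\big[\sin m(s+v)-\sin ms\big]=z\chi\eta\,e^{\mathrm i(s+v)}.\tag{22}$$

By (8), Lemma D.1(iii) and induction on the degree, the coefficients (21) of $E$ and of $ve_d$ differ by $\mathcal O(\tau)$.

The coefficient of $z^ma$ in $\Phi(E)-G$ has the form $(1+tb)E_m'+\Xi$, where $\Xi$ involves only the coefficients (21) of $E$. In the reduced equation the corresponding coefficient vanishes. Denoting by $v_m'$ the coefficient of $z^ma$ in $v$, we conclude that

$$\Xi=-(1+tb)\,v_m'\,e_d+\mathcal O(\tau).\tag{23}$$

Taking the part of type $0$ in (11) gives

$$(E_m')^{(0)}=-\Pi\big[tb\,(E_m')^{(0)}+\Xi^{(0)}\big].$$

The operator $\Pi$ is symmetric for $\langle\cdot,\cdot\rangle$, and $\Pi W_1=W_1$. Iterating in powers of $t$, we obtain

$$\langle(E_m')^{(0)},W_1\rangle=-\sum_{i\ge0}(-t)^i\langle\Xi^{(0)},W_{i+1}\rangle.\tag{24}$$

By (23), $\Xi$ is parallel to $e_d$ up to $\mathcal O(\tau)$. By Lemma D.2 and (7), the last component of $W_{i+1}$ is $\mathcal O(\tau)$ for $i<d-1$, while that of $W_d$ is $(-1/2)^{d-1}V_d+\mathcal O(\tau)$. Hence the coefficient of $t^{d-1}$ in (24) is

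$$(-1)^d\big\langle\Xi^{(0)}|_{t=0},W_d\big\rangle+O(\tau).$$

Lemma D.3 computes the $s$-average of $v_m'$ at $t=0$. It shows that this coefficient has modulus

$$\frac{m^m}{2^d\,m!}\int_{\mathbb T^d}\eta^m\int_Q\chi^{m+1}V_d^2+O(\tau).$$

As $r\to\infty$, the last integral tends to $2^{1-d}\int_Q\chi^{m+1}\prod_i\sin^2x_i>0$. This proves (20).

Now consider the $m$-th Fourier coefficient in $\theta$ of the real function $\langle E_*^{(0)},W_1\rangle$. It is a polynomial of degree at most $K$ in $(\rho,a,t)$. Since $K\ge m+d$, its coefficient of $\rho^mat^{d-1}$ is the one in (20).

Rescale the box (13) to a fixed box. By equivalence of norms on polynomials of degree at most $K$, there is a point of (13) at which this polynomial has modulus

$$\gtrsim\tau^m\cdot\tau N^{-\beta}\cdot(\tau r^{-\beta})^{d-1}=\tau^{m+d}\varepsilon^\beta .$$

Fix $(\rho,a,t)$ at that point. This fixes the source density $p_n=p$. The oscillation of a real function is at least the modulus of any nonconstant Fourier coefficient. There are therefore phases $\theta_0,\theta_1$ at which the values of $\langle E_*^{(0)},W_1\rangle$ differ by $\gtrsim\tau^{m+d}\varepsilon^\beta$.

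For a map $T$, define $\Theta(T)=\int_QT_1(x)\sin x_1$. Use (15) for the part of $u$ of type $0$, and integrate the other two parts by parts. By (14),

$$\Theta(\nabla\varphi_{\theta,J})=\int_Qx_1\sin x_1+\varepsilon\langle E_*^{(0)},W_1\rangle+O(\varepsilon^2).$$

The first two terms do not depend on $J$. By (7), for all label vectors $J,J'$,

$$\big|\Theta(\nabla\varphi_{\theta_0,J})-\Theta(\nabla\varphi_{\theta_1,J'})\big|\ge\Delta,\qquad\Delta\asymp\tau^{m+d}\varepsilon^{1+\beta}.\tag{25}$$

**Step 6. The hypotheses cannot be distinguished.** Draw the labels independently and uniformly, and take $\varphi_0=B'\varphi_{\theta,J}$. The source sample has the same law under all hypotheses. The target sample is a known invertible linear image of a sample from $\Psi_\#\mu$. By (19), we may replace the latter by a sample from $q_{\theta,J}$, at a cost of $O(1/n)$ in total variation.

The mixture density $\mathbb E_J\prod_{j=1}^nq_{\theta,J}(y_j)$ factorizes over the cells. By (16), a cell containing $k$ of the points contributes the average of a trigonometric polynomial of degree at most $k$ in $\theta+2\pi J_\iota/m$. If $k<m$, averaging over $J_\iota$ leaves only the constant term. The mixture densities for $\theta_0$ and $\theta_1$ thus coincide wherever every cell contains fewer than $m$ points.

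Each $q_{\theta,J}$ gives the cell $C_\iota$ mass $\mu(C_\iota)$. The remaining configurations therefore have probability at most

$$\sum_\iota\big(n\mu(C_\iota)\big)^m\lesssim n^mM^{-d(m-1)}=1/n .$$

The two mixtures of the actual observations are consequently within $O(1/n)$ in total variation.

Given $\hat T$, test between $\theta_0$ and $\theta_1$ by choosing the hypothesis whose set of values $\Theta(\nabla\varphi_0)$ is closer to $\Theta(\hat T)$. The two average error probabilities sum to at least $1-O(1/n)$. Hence the test errs with probability at least $1/3$ for some $(\theta_i,J)$. When it errs, (25) and $p\ge1/2$ imply

$$\|\hat T-\nabla\varphi_0\|_{L^1(\mu)}\ge B'\Delta/4 .$$

Finally,

$$\Delta^2\asymp n^{-2(m+d)/m^2}N^{-(1+\beta)\alpha},\qquad\frac{\log N}{\log n}=\frac{m+1}{(m-1)d}+\frac1{m^2}.$$

Choosing $m$ large in terms of $\delta$ proves the probability bound. The strong convexity assertion follows from (17). ∎

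## C Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* For the upper bound, apply Proposition 3.1 with $\mathcal G$ a finite $1/n$-net of $\mathcal F$ in the supremum norm. If $2<\alpha<d/2$, the lower bound follows from Theorem 3.2 with $\beta=0$.

In the other cases $\gamma=\gamma_0$, and we recall the construction of [9]. Let $\mu$ be uniform, and let $h=1$ or $h=n^{-1/(2\alpha-4+d)}$. Place $\asymp h^{-d}$ disjoint cubes $x_k+[0,h]^d$ in $Q$. For a nonzero smooth bump $g$ supported in $(0,1)^d$ and signs $\epsilon_k$, take

$$\varphi_0(x)=B'\Big[\tfrac12|x|^2+c\,(nh^d)^{-1/2}h^2\sum_k\epsilon_k\,g\Big(\frac{x-x_k}h\Big)\Big].$$

Since $(nh^d)^{-1/2}\le h^{\alpha-2}$, these potentials belong to $\mathcal F$ for small constants $c$ and $B'$. Changing one sign changes the density of $Y_j/B'$ by $O(c(nh^d)^{-1/2})$ on one cube and nowhere else. The Kullback–Leibler divergence between the two sample laws is thus $O(c^2)$. Assouad's lemma [15, Theorem 2.12] gives a risk $\gtrsim h^{2-d}/n$, and the two choices of $h$ give $n^{-\gamma_0}$.

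Both lower bounds use a known source. ∎

*Proof of Theorem 3.4.* **Step 1. Upper bound.** Set $h=(\lambda^2/n)^{1/(2\alpha-4+d)}$ and

$$\mathcal V=\{v:\ \|v\|_{C^\alpha(\mathbb B)}\le C_1,\ \|v\|_{C^d(\mathbb B)}\le C_1h^{\alpha-d}\}.$$

For a large constant $C_1$, every $u$ with $\|u\|_{C^\alpha}\le2B$ admits $v\in\mathcal V$ with $\operatorname{Lip}(u-v)\lesssim h^{\alpha-1}$. To obtain $v$, extend $u$ to $\mathbb R^d$ and convolve it with a smooth high-order kernel of bandwidth $h$.

Write $\|\cdot\|_{\mathcal V}$ for the dual seminorm on signed measures. The projections of Appendix A and (6) give

$$\mathbb E\|\mu_n'-\mu_n\|_{\mathcal V}\lesssim n^{-1/2}\sum_{j\ge0}2^{jd/2}\min\{2^{-j\alpha},h^{\alpha-d}2^{-jd}\}\lesssim n^{-1/2}h^{\alpha-d/2}=\frac{h^{2\alpha-2}}\lambda .$$

For $\varphi\in\mathcal F_\lambda$, let $x_j(\varphi)$ be the unique maximizer of $x\cdot Y_j-\varphi(x)$ on $\mathbb B$. Choose $\hat\varphi\in\mathcal F_\lambda$ minimizing $\|n^{-1}\sum_j\delta_{x_j(\varphi)}-\mu_n\|_{\mathcal V}$. The class is compact in the supremum norm and the criterion is continuous, so a measurable minimizer exists.

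Put $\hat x_j=x_j(\hat\varphi)$ and $u=\hat\varphi-\varphi_0$. Since $x_j(\varphi_0)=X_j'$, every $v\in\mathcal V$ satisfies

$$\frac1n\sum_j\big[v(X_j')-v(\hat x_j)\big]\le2\|\mu_n'-\mu_n\|_{\mathcal V}.$$

On the other hand, (3) and the strong convexity of $\varphi_0$ give

$$\begin{aligned}u(X_j')-u(\hat x_j)&=\big[\hat\varphi(X_j')+\hat\varphi^*_{\tilde R}(Y_j)-X_j'\cdot Y_j\big]+\big[\varphi_0(\hat x_j)-\varphi_0(X_j')-Y_j\cdot(\hat x_j-X_j')\big]\\&\ge c_0|\nabla u(X_j')|^2+\tfrac\lambda2|\hat x_j-X_j'|^2 .\end{aligned}$$

Replacing $u$ by its approximation $v$ on the left costs $O(h^{\alpha-1}|\hat x_j-X_j'|)$. Young's inequality then yields

$$\mu_n'|\nabla u|^2\lesssim\|\mu_n'-\mu_n\|_{\mathcal V}+h^{2\alpha-2}/\lambda .$$

We have $h^{2\alpha-2}/\lambda=\lambda^{-\kappa}n^{-\gamma_0}$. Now apply (5), whose remainder is $O(n^{-\gamma_0})$ because $\alpha>2$.

**Step 2. Optimality of the power.** Suppose that the uniform bound holds with exponent $\kappa'$ and a power of $\log n$. Apply Theorem 3.2 with $\beta=0$ and $\lambda=n^{-(\alpha-2)/d-\delta}$. Comparing exponents gives

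$$\gamma_0-\kappa'\Big(\frac{\alpha-2}d+\delta\Big)\le\frac\alpha d+\delta .$$

Letting $\delta\to0$ and using (2), we obtain $\kappa'\ge\kappa$. ∎

## D Auxiliary Lemmas

We use the notation of Appendix B.

**Lemma D.1 (Approximate Projection).** *There is a linear map $\mathcal U$ from vector profiles to scalar profiles that preserves type and $s$-frequencies, commutes with complex conjugation, and sends symmetric profiles to even ones. With $\mathcal P=D\,\mathcal U$, every $F=\mathcal O(1)$ satisfies:*

*(i) $\mathcal UF^{(0)}=\mathcal O(1/\varepsilon)$, $\mathcal UF^{(1)}=\mathcal O(1/\tau)$, $\mathcal UF^{(2)}=\mathcal O(1)$ and $\mathcal PF=\mathcal O(1)$;*

*(ii) $D\cdot(\mathcal PF-F)=\mathcal O(\tau^K)$;*

*(iii) $\mathcal PF^{(0)}=\Pi F^{(0)}$ and $\mathcal PF^{(2)}=F_d^{(2)}e_d+\mathcal O(\tau)$.*

*Proof.* We define $\mathcal U$ on each type separately.

*Type 0.* Here $D$ is the multiplier $\mathrm i\varepsilon\tilde k$. Let $\mathcal UF$ be the mean-zero solution of $D\cdot DU=D\cdot F$. Then $\mathcal PF=\Pi F$. Since $|\tilde k|\ge1$ for $k\ne0$, we also have $\mathcal UF=\mathcal O(1/\varepsilon)$.

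*Type 1.* Put $\partial_\omega=\omega\cdot\nabla_\zeta$. These profiles have zero $\zeta$-average, so the Diophantine condition shows that $\partial_\omega^{-2}$ is defined and is $\mathcal O(1)$. They vanish off $S$, and $\sigma(x_d)^2=1$ on $S$. By (9),

$$R_1:=I-\tau^{-2}\partial_\omega^{-2}\,D\cdot D=\mathcal O(\tau).$$

Define

$$\mathcal UF=\tau^{-2}\sum_{j=0}^{K-1}R_1^j\,\partial_\omega^{-2}\,D\cdot F .$$

On this type $D=\mathcal O(\tau)$, which gives (i). The sum telescopes to

$$D\cdot(\mathcal PF-F)=-\partial_\omega^2R_1^K\partial_\omega^{-2}D\cdot F,$$

which gives (ii).

*Type 2.* These profiles have zero $s$-average and vanish off $S$. By (8), $R_2:=I-\partial_s^{-2}D\cdot D$ is $\mathcal O(\tau)$. Define

$$\mathcal UF=\sum_{j=0}^{K-1}R_2^j\,\partial_s^{-2}\,D\cdot F .$$

Then (i) and (ii) follow as before. Keeping only the term $j=0$ and using (8) gives (iii).

It remains to check that $\mathcal UF$ is a profile. This is immediate for type $0$. For type $1$, the operator $\partial_\omega^{-2}$ acts at fixed $x$ and so preserves (P1), while (P2) holds because there is no dependence on $s$. For type $2$, the operator $\partial_s^{-2}$ acts at fixed $(x,\zeta)$ and preserves both properties. The remaining assertions follow directly from the formulas. ∎

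**Lemma D.2 (Transfer across Eigenvalues).** *For $1\le i\le d$, the field $W_i$ is $\mathcal O(1)$, and*

$$(W_i)_i=(-\tfrac12)^{i-1}V_i+\mathcal O(1/r),\qquad(W_i)_l=\mathcal O(1/r)\quad\text{for }l>i .$$

*Proof.* Each $W_i$ is an $\mathcal O(1)$ trigonometric polynomial with frequencies $|k|\lesssim r$. The symbol of the matrix entry $\Pi_{lj}$ vanishes when $k_l=0$. Otherwise its modulus is at most

$$|\tilde k_j|/|\tilde k_l|\le r^{j-l}|k_j|.\tag{26}$$

The assertion is clear for $i=1$. Assume it for some $i<d$, and consider

$$(W_{i+1})_l=\sum_j\Pi_{lj}\big(b\,(W_i)_j\big),\qquad l\ge i+1.$$

Terms with $j>i$ are $\mathcal O(1/r)$ by the induction hypothesis. Terms with $l\ge j+2$ are $\mathcal O(1/r)$ by (26). Only $(l,j)=(i+1,i)$ remains, so it suffices to compute $\Pi_{i+1,i}(bV_i)$.

For $j\ne i$, the function $\cos(rx_j)\cos x_{j+1}\,V_i$ has frequencies with $|k_i|\le2$. By (26), it contributes $\mathcal O(1/r)$.

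The frequencies of $\cos(rx_i)\cos x_{i+1}\,V_i$ satisfy $k_i=\pm r\pm1$, $k_{i+1}=\pm1$, $|k_j|\le r+1$ for $j<i$, and $k_j=0$ for $j>i+1$. Hence

$$\tilde k=r^i\big(\pm e_i\pm e_{i+1}+O(1/r)\big).$$

On these frequencies the symbol of $\Pi_{i+1,i}$ equals $\frac12\operatorname{sign}(k_ik_{i+1})+O(1/r)$. Therefore

$$\Pi_{i+1,i}(bV_i)=-\tfrac12\sin(rx_i)\sin x_{i+1}\,V_i+\mathcal O(1/r)=-\tfrac12V_{i+1}+\mathcal O(1/r).\qquad∎$$

**Lemma D.3 (Resonance).** *Let $w$ be a real number. Let $v$ be the formal power series in $(\xi,a)$, with no constant term and with coefficients periodic in $s$, that solves*

$$v+aw\big[\sin m(s+v)-\sin ms\big]=\xi e^{\mathrm i(s+v)}.$$

*Then the coefficient of $\xi^ma$ in $v$ has $s$-average $\dfrac{\mathrm i}2\,\dfrac{(\mathrm im)^m}{m!}\,w$.*

*Proof.* Put $\psi=s+v|_{a=0}$, so that $\psi=s+\xi e^{\mathrm i\psi}$. Lagrange inversion gives

$$\psi=s+\sum_{k\ge1}\frac{\xi^k}{k!}\,\partial_s^{k-1}e^{\mathrm iks},\qquad\partial_s\psi=1+\sum_{k\ge1}\frac{(\mathrm ik)^k}{k!}\,\xi^ke^{\mathrm iks}.$$

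Differentiating the equation for $\psi$ in $s$ shows that $(1-\mathrm i\xi e^{\mathrm i\psi})\,\partial_s\psi=1$. Differentiating the equation for $v$ in $a$ then yields

$$\partial_av|_{a=0}=w\,\partial_s\psi\,(\sin ms-\sin m\psi).$$

The term $\partial_s\psi\sin m\psi=-m^{-1}\partial_s\cos m\psi$ has average zero. The average of $e^{\mathrm ims}\sin ms$ is $\mathrm i/2$, which proves the lemma. ∎
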